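# Limits of extended formulations for the convex recoloring problem on graphs of bounded treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract** Chopra et al. (Math Program 165:529–548, 2017) gave a compact extended formulation of convex recoloring on a tree and asked for strong formulations on other graphs. We determine, up to a polylogarithmic factor, how closely a compact formulation can approximate the convex recoloring polytope at treewidth $\tau$. The direct generalization of their formulation has gap at most $\tau+2$ for maximizing any linear objective. We prove that, for every large fixed $\tau$, every formulation of polynomial size has worst-case gap $\Omega(\tau/\log^3\tau)$, and that a better ratio is NP-hard to achieve. These bounds use objectives with coefficients of both signs. The same NP-hardness holds for auctions with XOR bids on connected bundles. For the conventional objective, the weight of the nodes that keep their color, we prove both lower bounds with the weaker ratio $\Omega(\log^{1/7}\tau)$. Hence, unless P = NP, this objective has no approximation ratio independent of the treewidth, in contrast to the recolored weight.

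**Mathematics Subject Classification** 90C05 · 90C27 · 90C57 · 68Q17

## 1 Introduction

Moran and Snir [19] introduced convex recoloring to measure how well a character fits a phylogenetic tree. Campêlo et al. [5] studied its polytope, and Chopra et al. [7] gave a compact extended formulation for trees. We take up the question that closes [7], which asks for strong formulations beyond trees, and we keep the notation of that paper.

Let $G=(V,E)$ be a graph and $\mathcal C$ a set of colors. A partial coloring is *good* if every color class is empty or induces a connected subgraph. Its incidence vector has $x_{vt}=1$ if node $v$ has color $t$, and $x_{vt}=0$ otherwise. The convex hull of these vectors is denoted by $P_x(G,\mathcal C)$.

**Problem 1.1** Given $G$, $\mathcal C$ and $c\in\mathbb Q^{V\times\mathcal C}$, find a good coloring whose incidence vector maximizes $cx$.

In the convex recoloring (CR) problem we are given an initial partial coloring $C$ and weights $w\ge 0$. We set $c_{vt}=w(v)$ if $C(v)=t$, and $c_{vt}=0$ otherwise. We call such an objective *conventional*.

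A *relaxation* is a polytope $Q\supseteq P_x(G,\mathcal C)$. As usual, it may depend on $G$ and $\mathcal C$ in any way, but not on the objective. Its *size* is the least number of facets of a polytope that projects onto it. It has *gap at most $\rho$* for $c$ if $\max_Q cx\le\rho\max_{P_x}cx$.

The CR problem is NP-hard on paths [19]. On general graphs the minimum recolored weight is hard to approximate within $|V|^{1-\epsilon}$ [20], so some restriction on $G$ is needed. Bounded treewidth is the natural one. Kammer and Tholey [12] approximate the minimum recolored weight within $2+\epsilon$ at every fixed treewidth. The connected subgraphs of such a graph also have an exact formulation of linear size [13].

The integer programming literature works with the maximization form. Moura et al. [21] study valid inequalities for $P_x$ on general graphs. Campêlo et al. [6] use one variable for each color and connected subgraph. Lin et al. [16] compare four formulations and show that this one has the strongest relaxation.

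Problem 1.1 is also closely related to auctions in which the items are nodes and every bundle is connected. If a bidder may win any number of bundles, the problem is polynomial at fixed treewidth [8], although the gap of the natural LP can grow linearly with the treewidth [3]. A large gap for one formulation therefore says little about the others. If each bidder wins at most one bundle (*XOR bids*), the algorithms of Akcoglu et al. [1] achieve a ratio linear in the treewidth. This version is APX-hard on a path [24]. We know of no earlier hardness ratio that grows with the fixed treewidth, either for these auctions or for Problem 1.1.

In this paper we obtain such ratios. The following statements hold for every sufficiently large fixed treewidth $\tau$.

- **Formulations.** The generalization of the formulation in [7] has gap at most $\tau+2$ for all linear objectives (Theorem 2.1). Every relaxation of polynomial size, and even of weakly exponential size, has worst-case gap $\Omega(\tau/\log^3\tau)$ (Theorem 4.2). This uses objectives of mixed sign and no complexity assumption.
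- **Algorithms.** Unless P = NP, the best polynomial-time ratio lies between $\Omega(\tau/\log^3\tau)$ and $\tau+2$. This holds both for Problem 1.1 and for auctions with XOR bids and nonnegative prices (Theorem 4.2 and Corollary 4.3).
- **The conventional objective.** Both lower bounds hold for conventional objectives with the ratio $\Omega(\log^{1/7}\tau)$ (Theorem 5.1). We do not determine the best ratio in this case.

The upper bound adapts a known argument [1,2], and the lower bounds are our contribution. Like Halperin and Krauthgamer [10], we compose a two-prover game along a tree and compare it with a critical branching process. A composition of depth $N$ would ordinarily need treewidth about $N$. We give each level a random, heavy-tailed lifetime, so that treewidth $O(b\log b)$ enforces enough consistency among $b^3$ levels. The orientation inequalities of the subtree polytope [7,14] then supply the objective function.

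Section 2 gives the formulation and its upper bound. Section 3 studies an auxiliary problem common to both lower bounds. Section 4 treats general objectives and Sect. 5 the conventional one. Section 6 lists open questions. We write $\log$ for $\log_2$.

## 2 An extended formulation for graphs of bounded treewidth

Let $\mathrm{CS}(G)$ be the convex hull of the incidence vectors of the connected node sets of $G$, including the empty set. Let $Q_x(G,\mathcal C)$ be defined by

$$\sum_{t\in\mathcal C}x_{vt}\le1\quad\text{for }v\in V,\qquad (x_{vt})_{v\in V}\in \mathrm{CS}(G)\quad\text{for }t\in\mathcal C. \tag{1}$$

On a tree, this is the projection of the LP-relaxation of Chopra et al. [7, Theorem 3.1]. Kolman et al. [13] construct, for every property of node sets expressible in monadic second-order logic, an exact extended formulation of size $f(\tau)|V|$. Connectivity is such a property. Thus $Q_x$ has size $O(|V||\mathcal C|)$ for fixed $\tau$.

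**Theorem 2.1** *If $G$ has treewidth at most $\tau$, then $P_x\subseteq Q_x\subseteq(\tau+2)P_x$. For fixed $\tau$, Problem 1.1 has a polynomial-time $(\tau+2)$-approximation algorithm.*

*Proof* We use the coloring argument of Bar-Noy et al. [2]. Let $x\in Q_x$. Write its $t$-th column as $\sum_X\lambda_{tX}\chi^X$, where the sets $X$ are nonempty and connected, $\lambda\ge0$ and $\sum_X\lambda_{tX}\le1$.

Root a tree decomposition of width $\tau$. The bags meeting $X$ form a subtree, which has a top bag. Order the pairs $(t,X)$ by nondecreasing depth of this bag. An earlier set that meets $X$ must meet the top bag of $X$. By (1), the pairs meeting that bag have total weight at most $\tau+1$, and $(t,X)$ is one of them. So the earlier pairs that share a node or a color with $(t,X)$ weigh at most $\tau+2-\lambda_{tX}$.

We can therefore give each pair in turn the leftmost subset of $[0,\tau+2)$ of measure $\lambda_{tX}$ that avoids the subsets of those earlier pairs. Every point of $[0,\tau+2)$ now defines a good coloring, and the average of these colorings is $x/(\tau+2)$.

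For the algorithm, take an optimal $x$ and a decomposition of polynomial support. Each pair adds at most one breakpoint, so we can list the colorings and return the best. □

## 3 An auxiliary problem—selecting bids on a tree of histories

In this section we turn a formula into a system of bids. If the formula is satisfiable, one can select a bid at every history, consistently and without repeating a key. If it is far from satisfiable, few selected bids can be consistent with many earlier ones. We fix a power of two $b\ge2$ and put

$$N=b^3,\qquad d=b^2,\qquad \delta=b^{-12}.$$

### 3.1 Formulas and tests

A clause is a triple of literals on $\nu$ Boolean variables. We regard a formula $\varphi$ as a probability distribution on clauses. Let $\mathrm{val}(\varphi)$ be the largest probability of the clauses satisfied by one assignment. For an assignment $\alpha$, let $y^\alpha$ be the incidence vector of all clauses that it satisfies. We use two known results.

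**(F1)** It is NP-hard to distinguish $\mathrm{val}(\varphi)=1$ from $\mathrm{val}(\varphi)\le0.9$ [11].

**(F2)** For every $\eta>0$ there is $\beta>0$ such that the following holds for infinitely many $\nu$. Suppose that a polytope $Y$ contains every $y^\alpha$, and that $\max_{y\in Y}\sum_D\varphi(D)y_D\le1-\eta$ whenever $\mathrm{val}(\varphi)\le0.9$. Then $Y$ has size at least $2^{\nu^\beta}$. This is the theorem of Kothari et al. [15, Theorem 1.2], applied to the linear-round lower bound for 3SAT in [9,23].

A *test* $e$ is a sequence of $r$ pairs (clause, position in the clause). In a random test the pairs are independent, the clauses have distribution $\varphi$, and the positions are uniform. A test has two *questions*: its sequence of clauses (side 0) and its sequence of selected variables (side 1). We write $u\in e$ if $u$ is one of them.

An *answer* is an element $\sigma$ of $\Sigma=\{0,1\}^{3r}$. For $u\in e$ we define its projection $p_{eu}(\sigma)\in\Gamma=\{0,1\}^r\cup\{\bot\}$.

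- On side 0, read $\sigma$ as values for the variable occurrences in the clauses. The projection is $\bot$ if a clause is falsified. Otherwise it lists the values at the selected positions.
- On side 1, the projection is the first $r$ bits.

Answers to the two questions *pass* $e$ if their projections agree. An assignment $\alpha$ gives an answer to every question, and these answers pass every test whose clauses $\alpha$ satisfies.

Suppose that $\mathrm{val}(\varphi)\le0.9$. For $r=1$, any choice of one answer per question passes with probability at most $29/30$. By the parallel repetition theorem [22], the bound for general $r$ is $2^{-\Omega(r)}$. We fix $r=O(\log b)$ so that it is at most $\delta$.

We next use a standard set cover gadget, which goes back to Lund and Yannakakis [17]. For $z:\Gamma\to\{0,1\}$, say that $(u,\sigma)$ *covers* $(e,z)$ if $u\in e$ and $z(p_{eu}(\sigma))$ is the side of $u$. If $u\in e$, then $(u,\sigma)$ covers exactly one of $(e,z)$ and $(e,1-z)$. If two answers pass $e$, then exactly one of them covers $(e,z)$.

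Let $q(u)$ be the probability that a uniformly chosen question of a random test equals $u$. Thus $\Pr(u\in e)=2q(u)$.

### 3.2 A percolation estimate

Consider words $v=(u_1,\sigma_1)\cdots(u_i,\sigma_i)$ of length at most $n$, and let some nonempty words be *marked*. Draw independent pairs $(e_1,z_1),\dots,(e_n,z_n)$, where $e_j$ is a random test and $z_j$ is uniform. A word is *open* if $(u_j,\sigma_j)$ covers $(e_j,z_j)$ for each of its letters.

The next lemma is modeled on the capacity bound of Lyons [18] for independent percolation. Our process is not independent, and the soundness of the tests makes up for this.

**Lemma 3.1** *Let $\mathrm{val}(\varphi)\le0.9$, and let $H$ be the sum of $q(u_1)\cdots q(u_i)$ over the marked words. The probability that some open word has at least $d$ marked prefixes is at most $4H/d^2+2n\delta^{1/3}$.*

*Proof* Let $m(v)\in\{0,1\}$ indicate whether $v$ is marked, and let $k(v)$ count its marked prefixes, including itself. Put $H(v)=0$ for words of length $n$, and otherwise

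$$H(v)=\sum_{u,\sigma}q(u)\bigl(H(vu\sigma)+m(vu\sigma)\bigr).$$

The empty word has $H(\emptyset)=H$. Define $\gamma(v)=4H(v)/(d-k(v))^2$ if $k(v)<d$, and $\gamma(v)=\infty$ otherwise.

Let $\psi(x)=-\ln\frac{1+\exp(-x)}2$ on $[0,\infty]$. This function is subadditive, because $2(1+AA')\ge(1+A)(1+A')$ for $A,A'\in[0,1]$. Also

$$\psi(x)\le \frac{2x}{4+x}\le \frac x2,$$

because $\psi(0)=0$ and $\psi'(x)=1/(1+\exp x)\le8/(4+x)^2$.

Suppose that $v$ has length less than $n$ and $\Delta=d-k(v)\ge1$. We claim that every $v'=vu\sigma$ satisfies

$$\psi(\gamma(v'))\le2\bigl(H(v')+m(v')\bigr)/\Delta^2.$$

If $v'$ is unmarked, use $\psi(x)\le x/2$. If it is marked and $\Delta=1$, use $\psi\le\ln2$. In the remaining case, the Cauchy–Schwarz inequality gives

$$\psi(\gamma(v'))\le\frac{2H(v')}{(\Delta-1)^2+H(v')}\le\frac{2(H(v')+1)}{\Delta^2}.$$

Summing the claim yields

$$\sum_{u,\sigma}2q(u)\,\psi(\gamma(vu\sigma))\le\gamma(v). \tag{2}$$

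Let $X_i$ be the set of open words of length $i$. Put $\Phi_i=0$ if an open word of length at most $i$ has $d$ marked prefixes. Otherwise put $\Phi_i=\exp(-\sum_{v\in X_i}\gamma(v))$. Then $\Phi_0\ge1-4H/d^2$, and $1-\Phi_n$ is the indicator of the event in the lemma. It suffices to prove that, given the first $i$ pairs,

$$\mathbb E\,\Phi_{i+1}\ge\Phi_i-2\delta^{1/3}. \tag{3}$$

We may assume $\Phi_i>0$. Set

$$U(u,\sigma)=\sum_{v\in X_i}\gamma(vu\sigma),\qquad F(u,\sigma)=1-\exp(-U(u,\sigma)).$$

These numbers do not depend on the next pair $(e,z)$. Moreover, $\Phi_{i+1}$ is the product of $1-F(u,\sigma)$ over the letters that cover $(e,z)$.

Fix $e$, with questions $u$ and $u'$. For $y\in\Gamma$, let $A_y$ be the product of $1-F(u,\sigma)$ over the answers with $p_{eu}(\sigma)=y$. Define $A'_y$ in the same way for $u'$. Then

$$\mathbb E_z\Phi_{i+1}=\prod_y\frac{A_y+A'_y}2\ \ge\ \prod_y\frac{(1+A_y)(1+A_y')}4-\sum_y\frac{(1-A_y)(1-A_y')}4 .$$

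Indeed, all factors lie in $[0,1]$, and corresponding factors differ by the terms of the last sum. Subadditivity of $\psi$ and the union bound now give

$$\mathbb E_z\Phi_{i+1}\ge\Psi(e)-\frac14\sum_{(\sigma,\sigma')\text{ passing }e}F(u,\sigma)F(u',\sigma'), \tag{4}$$

where

$$\Psi(e)=\exp\Bigl(-\sum_{u\in e}\sum_\sigma\psi(U(u,\sigma))\Bigr)=\prod_{u\in e}\prod_\sigma\bigl(1-F(u,\sigma)/2\bigr).$$

Put $\Theta=2\delta^{-1/3}$, and call $u$ *heavy* if $\sum_\sigma F(u,\sigma)>\Theta$. If $e$ has a heavy question, then $\Psi(e)\le\exp(-\Theta/2)\le\delta^{1/3}$. For such tests $\mathbb E_z\Phi_{i+1}\ge0\ge\Psi(e)-\delta^{1/3}$.

Answer the questions that are not heavy independently, choosing $\sigma$ with probability at least $F(u,\sigma)/\Theta$. These answers pass with probability at most $\delta$. Hence the tests without a heavy question contribute at most $\Theta^2\delta/4=\delta^{1/3}$ to the expectation of the term subtracted in (4).

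We have shown that $\mathbb E\,\Phi_{i+1}\ge\mathbb E_e\Psi(e)-2\delta^{1/3}$. Finally, Jensen's inequality, subadditivity and (2) give

$$\mathbb E_e\Psi(e)\ge\exp\Bigl(-\sum_{v\in X_i}\sum_{u,\sigma}2q(u)\psi(\gamma(vu\sigma))\Bigr)\ge\Phi_i .$$

This proves (3). □

### 3.3 Histories, bids and keys

For $1\le n\le N$, a *label of time $n$* is an array $a=(a_{im})$ of answers indexed by $1\le i\le n$ and $i\le m\le N$. These labels form a vector space $\mathcal A_n$ over GF(2). The restriction of a label to an earlier time is a *prefix* of it. Put $K=\sum_n|\mathcal A_n|$ and $S=bK$.

Draw the following objects independently.

- For $1\le i\le m\le N$, a *trial* $(u_{im},e_{im},Z_{im})$. Here $e_{im}$ is a random test, $u_{im}$ is a uniformly chosen question of it, and $Z_{im}=\{z,1-z\}$ for a uniform $z$.
- For each $n$, a uniform *tag* $\theta_n\in\mathcal A_n$ and a uniform *copy index* $s_n\in\{1,\dots,S\}$.
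- For each $n$, a *lifetime* $\ell_n\in\{1,\dots,N\}$ with $\Pr(\ell_n\ge j)=\min(1,b/j)$ for $j\le N$.

They are revealed in $N$ steps. Step $n$ reveals the questions $u_{nm}$ for $m\ge n$, the pairs $(e_{in},Z_{in})$ for $i\le n$, the tag $\theta_n$ and the index $s_n$. For $n\ge2$ it also reveals the *previous* lifetime $\ell_{n-1}$.

A *history of time $n$* is an outcome $h$ of the first $n$ steps, and $h_i$ is its prefix of time $i$. Histories of time $N$ are *full*. We allow all clauses, including those of probability zero. Thus the tree of histories depends only on $b$ and $\nu$, and it has polynomial size for fixed $b$. Only the probabilities $\Pr(h)$ depend on $\varphi$.

A time $i<n$ is *active* in $h$ if $i+\ell_i\ge n$. The number $X$ of active times is a sum of independent indicators, with mean at most $b(1+2\ln b)\le3b\log b$. Put $W=8b\log b$. From $\mathbb E\,2^X\le\exp(\mathbb EX)$ we get $\Pr(X>W)\le b^{-3b}$. Call a history *regular* if it and all its prefixes have at most $W$ active times. A full history is regular with probability at least $1/2$.

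A *bid* is a pair $(h,a)$ of a history and a label of the same time $n\ge1$. Its *weight* is $\Pr(h)$. Its *key* is obtained from $h$ by two replacements.

1. For each $i\le n$, replace the trial $(u_{in},e_{in},Z_{in})$ by $(e_{in},z_{in})$, where $z_{in}\in Z_{in}$ is chosen so that $(u_{in},a_{in})$ covers $(e_{in},z_{in})$.
2. Replace $\theta_n$ by $\theta_n+a$.

Let $\omega$ denote the unchanged part of $h$. We give the keys of time $n$ the product distribution in which $\omega$ has its original law, the tests are random, and the $z_{in}$ and the tag are uniform. A trial has the same probability as the pair that replaces it. Hence **the weight of a bid equals the probability of its key**. Because of the tag, **different bids at one history have different keys**.

Given an assignment $\alpha$, let $a^\alpha(h)$ be the label that answers every question of $h$ according to $\alpha$. Call $(h,a^\alpha(h))$ an *$\alpha$-bid* if $\alpha$ satisfies the clauses of $e_{1n},\dots,e_{nn}$.

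**Lemma 3.2** *The $\alpha$-bids have distinct keys.*

*Proof* We recover the bid from its key. The question $u_{in}$ is the unique question of $e_{in}$ whose $\alpha$-answer covers $(e_{in},z_{in})$. All other questions are part of $\omega$. The questions determine the label, and the label determines $\theta_n$. □

A bid $(h',a')$ *precedes* $(h,a)$ if $h'$ is a proper prefix of $h$ and $a'$ is a prefix of $a$. A member of a set $\mathcal B$ of bids is *supported* if at least $d$ members of $\mathcal B$ precede it.

**Lemma 3.3** *Let $\mathrm{val}(\varphi)\le0.9$, and let $\mathcal B$ be a set of bids with distinct keys. Its supported bids have total weight at most $6N/b$.*

*Proof* Since the keys are distinct, the bids of any one time weigh at most 1.

Fix a time $n$ and a value of $\omega$. For $i<n$, the part $\omega$ and the questions $u_{1n},\dots,u_{in}$ determine a history of time $i$. Mark the word $(u_{1n},\sigma_1)\cdots(u_{in},\sigma_i)$ if $\mathcal B$ has a bid at this history whose label satisfies $a_{jn}=\sigma_j$ for all $j\le i$.

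Let $H_\omega$ be the quantity $H$ of Lemma 3.1 for this marking. Then $\mathbb E_\omega H_\omega$ is at most the total weight of the bids of $\mathcal B$ before time $n$, which is at most $N$.

Consider the key of a supported bid of time $n$ with this $\omega$. Its pairs $(e_{in},z_{in})$ make the word with letters $(u_{in},a_{in})$ open, and that word has at least $d$ marked prefixes. By Lemma 3.1 and averaging over $\omega$, the keys of the supported bids of time $n$ have probability at most

$$4N/d^2+2N\delta^{1/3}=6/b.$$

The keys are distinct, so this also bounds the weight of these bids. Sum over $n$. □

### 3.4 From bids to lower bounds

Suppose that for each $\nu$ we can construct in polynomial time a graph $G$, a color set $\mathcal C$, and a linear form $\Lambda_g(x)$ for each full history $g$, all independent of $\varphi$. Put

$$c_\varphi x=\sum_g\Pr(g)\Lambda_g(x).$$

We call this an *$\varepsilon$-realization* if the following two conditions hold.

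**(C)** For every assignment $\alpha$ there is a good coloring $x^\alpha$ with $\Lambda_g(x^\alpha)\ge0$ for all $g$. Moreover, $\Lambda_g(x^\alpha)\ge1$ whenever $g$ is regular and $\alpha$ satisfies all clauses in $g$.

**(S)** If $\mathrm{val}(\varphi)\le0.9$, then $c_\varphi x\le\varepsilon$ for every good coloring $x$.

**Lemma 3.4** *Given an $\varepsilon$-realization, put $\rho=1/(4\varepsilon)$. It is NP-hard to maximize $c_\varphi$ within ratio $\rho$. There is also $\beta'>0$ such that, for infinitely many $\nu$, every relaxation with gap at most $\rho$ for all $c_\varphi$ has size at least $2^{(|V|+|\mathcal C|)^{\beta'}}$.*

*Proof* If $\varphi$ is satisfiable, the optimum is at least $1/2$ by (C). So the first claim follows from (S) and (F1).

For the second we use a reduction between linear programs, in the spirit of [4]. Let $Q$ be such a relaxation. Let $Y$ be the projection onto $y$ of the system

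$$x\in Q,\qquad 0\le y\le1,\qquad \Lambda_g(x)\ge0\ \text{ for all }g,$$

$$\Lambda_g(x)\ge1-\sum_{D\text{ in }g}(1-y_D)\ \text{ for regular }g.$$

The sum runs over the $L=rN(N+1)/2$ clause occurrences in the tests of $g$. By (C), $Y$ contains every $y^\alpha$. Its size exceeds that of $Q$ by at most a polynomial in $\nu$.

If $\mathrm{val}(\varphi)\le0.9$, averaging over $g$ gives

$$\frac14\ge c_\varphi x\ge\frac12-L\Bigl(1-\sum_D\varphi(D)y_D\Bigr).$$

Thus (F2) applies with $\eta=1/(4L)$. The claim follows because $|V|+|\mathcal C|$ is polynomial in $\nu$. □

## 4 A comparison of the extended formulation with all compact formulations

In this section we show that Theorem 2.1 is optimal up to a factor $O(\log^3\tau)$. In Sect. 4.1 we prove that consistency with the active times alone makes almost all of a large selection supported. In Sect. 4.2 we enforce this consistency in a graph of treewidth $O(W)$.

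### 4.1 Random lifetimes force long chains

Let any set of histories be *chosen*. For a random full history $g$, let $J$ be the set of times $n\ge1$ for which $g_n$ is chosen. Make $J$ a rooted forest as follows. The parent of $n$ is the largest $i\in J$ that is active in $g_n$, if there is one.

**Lemma 4.1** *The expected number of elements of $J$ with fewer than $d$ proper ancestors is at most $55N\log^2b/b$.*

*Proof* We need two properties of the forest.

First, if $i,n\in J$ and $i<n\le i+\ell_i$, then $i$ is an ancestor of $n$. This follows by induction on $n$, since the parent of $n$ lies in $[i,n)$. Consequently, incomparable elements have disjoint intervals $[i,i+\ell_i]\subseteq[1,2N]$.

Second, the subtree rooted at $i$ consists of consecutive elements of $J$. To see this, let $n$ be a descendant of $i$, and let $n'\in J$ satisfy $i<n'<n$. The path from $i$ to $n$ contains a parent $i_1$ and its child $i_2$ with $i_1<n'\le i_2\le i_1+\ell_{i_1}$. By the first property, $n'$ is a descendant of $i_1$.

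Whether $n\in J$ is decided before $\ell_n$ is revealed. Hence the lifetimes of the elements of $J$, listed in order and padded to length $N$ with fresh copies, are independent and have the original distribution.

Put $\lambda=9\log b$ and let $j\le d$. A lifetime satisfies $\ell+1\ge jb/\lambda$ with probability at least $\min(1,\lambda/j)$. So $j$ given entries of the list all fail this inequality with probability at most $\exp(-\lambda)\le N^{-3}$. With probability at least $1-1/N$, therefore, for every $j\le d$ each block of $j$ consecutive entries contains one with $\ell+1\ge jb/\lambda$. Assume that this holds.

Call an element *$j$-minimal* if its subtree has at least $j$ elements and no proper descendant has this property. The subtrees of the $j$-minimal elements are disjoint. Each contains an element whose interval has at least $jb/\lambda$ integers, and these intervals are disjoint. So there are at most $2N\lambda/(jb)$ elements that are $j$-minimal.

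Let $j\in\{1,2,4,\dots,d/2\}$. An element with subtree size in $[j,2j)$ lies on the path from a $j$-minimal element to its root. Sizes increase strictly along this path, so it contains at most $j$ such elements. This gives at most $2N\lambda/b$ elements for each $j$.

An element with subtree size at least $d$ and fewer than $d$ proper ancestors is among the top $d$ elements on the path to a $d$-minimal element. This again gives at most $2N\lambda/b$ elements.

The total is at most $(2\log b+1)\cdot2N\lambda/b\le54N\log^2b/b$. The exceptional event adds at most 1 to the expectation. □

### 4.2 Near-optimality of the extended formulation

**Theorem 4.2** *There is an absolute constant $c_0>0$ such that the following holds for every sufficiently large fixed $\tau$, with $\rho=c_0\tau/\log^3\tau$.*

1. *It is NP-hard to approximate Problem 1.1 within $\rho$ on graphs of treewidth at most $\tau$.*
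2. *There are $\beta_\tau>0$ and arbitrarily large pairs $(G,\mathcal C)$, with $G$ of treewidth at most $\tau$, for which every relaxation with gap at most $\rho$ for all linear objectives has size at least $2^{(|V|+|\mathcal C|)^{\beta_\tau}}$.*

*Proof* We construct a $(62\log^2b/b)$-realization of treewidth at most $2W+2$. Taking the largest power of two $b$ with $2W+2\le\tau$ gives $b=\Theta(\tau/\log\tau)$, and Lemma 3.4 then proves the theorem. Only regular histories and their bids are used.

*The graph.* A *group* consists of the $S$ histories of a time $n\ge1$ that differ only in $s_n$. There are three kinds of nodes.

- Each history $h$ of time $n\ge1$ has a *track node* $(h,n)$. For each active time $i$ it also has a track node $(h,i)$, adjacent to $(h_{n-1},i)$.
- For each active time $i$ and all $a'\in\mathcal A_i$ and $a\in\mathcal A_n$ such that $a'$ is not a prefix of $a$, there is a *conflict node* $(h,i,a',a)$. It is adjacent to $(h,i)$ and $(h,n)$.
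- Each group has a *hub*, adjacent to the nodes $(h,n)$ of its members.

To obtain a tree decomposition, give each group a bag containing its hub and the track nodes of the parent history. Attach this bag to the bag of the parent. Below it, give each member a bag containing the same nodes and its own track nodes. Each conflict node gets a further bag together with its two neighbors. The width is at most $2W+2$.

For a bid $(h,a)$ of time $n$, let $T(h,a)$ consist of:

- all track nodes $(h',n)$ where $h'$ equals or extends $h$;
- all conflict nodes of the form $(h,i,a',a)$;
- all conflict nodes of the form $(h',n,a,a'')$ where $h'$ extends $h$.

This set induces a tree, which we root at $(h,n)$.

*The objective.* The color of a bid is its key with $s_n$ deleted. Within a group, a color belongs either to no bid or to $S$ bids with one common label. A node is *allowed* for color $t$ if it lies in the tree of a bid of color $t$ or is the hub of such a bid's group. Each component of the allowed nodes thus consists of one hub and $S$ trees.

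For a bid $(h,a)$ of color $t$, let $\mathrm{ch}(v)$ count the children of $v$ in $T(h,a)$, and put

$$f_{h,a}(x)=\sum_{v\in T(h,a)}(1-\mathrm{ch}(v))\,x_{vt}.$$

This is the left-hand side of the orientation inequality [7, (20)] with all edges directed toward the root. On a nonempty connected set $X\subseteq T(h,a)$, its value is 1 minus the number of nodes outside $X$ whose parent lies in $X$. So the value is at most 1. If $X$ contains the root, the value is positive only for $X=T(h,a)$. Define

$$\Lambda_g(x)=\frac1N\sum_{n:\,g_n\text{ regular}}\ \sum_{a\in\mathcal A_n}f_{g_n,a}(x)\;-\;|V|\sum_{(v,t)\text{ not allowed}}x_{vt}.$$

In $c_\varphi$, the form $f_{h,a}$ has multiplier $\Pr(h)/N$.

*Condition (C).* For every $\alpha$-bid, give its color to its tree and its hub. By Lemma 3.2, different groups use different colors, so the color classes are connected. The $\alpha$-labels along a history are prefixes of one another, so no conflict node is claimed twice. We get $f_{h,a}=1$ for the $\alpha$-bids and $f_{h,a}=0$ for all other bids. This proves (C).

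*Condition (S).* Let $\mathrm{val}(\varphi)\le0.9$ and take a good coloring. Every coefficient of $c_\varphi$ is at most 1. A color that uses a node not allowed for it therefore contributes at most 0, and we delete it. Every remaining class lies in one allowed component.

A class without its hub lies in a single tree $T(h,a)$ and contributes at most $\Pr(h)/N$. Its color corresponds to $S$ keys, each of probability $\Pr(h)$. Hence all such classes together contribute at most $1/S$.

A class with its hub meets each of its trees in the empty set or in a connected set containing the root. Let $\mathcal B$ be the set of bids whose entire tree has the color of the bid. Then

$$c_\varphi x\le\frac1S+\frac1N\sum_{(h,a)\in\mathcal B}\Pr(h).$$

Two bids of $\mathcal B$ with the same key lie in the same group and have the same copy index, so they are equal. Each history carries at most one bid of $\mathcal B$, since its bids have different colors and a common root.

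Suppose that $(h_i,a')$ and $(h,a)$ lie in $\mathcal B$ and that $i$ is active in $h$. Then $a'$ is a prefix of $a$, since otherwise the node $(h,i,a',a)$ would have two colors.

Now choose the histories that carry a bid of $\mathcal B$. In the forest of Sect. 4.1, the bid of a parent precedes the bid of its child. By transitivity, an element with at least $d$ proper ancestors has a supported bid. Lemmas 3.3 and 4.1 give

$$\frac1N\sum_{(h,a)\in\mathcal B}\Pr(h)\le\frac{55\log^2b+6}{b}. \tag{5}$$

Since $S\ge b$, we conclude that $c_\varphi x\le62\log^2b/b$. □

The negative coefficients serve only to express all-or-nothing bundles. They are not needed when the bundles are listed explicitly.

**Corollary 4.3** *Consider auctions with explicitly listed XOR bids, nonnegative prices, and bundles that are connected in a given item graph of treewidth at most $\tau$. For every sufficiently large fixed $\tau$, it is NP-hard to approximate the maximum revenue within $c_0\tau/\log^3\tau$.*

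*Proof* Use the same graph and take one bidder for each key. For each bid $(h,a)$ with that key, the bidder offers $\Pr(h)/N$ for $T(h,a)$. If $\alpha$ satisfies $\varphi$, the $\alpha$-bids give revenue at least $1/2$. Any feasible allocation has distinct keys and disjoint trees, so it has the properties used to prove (5). Thus (5) bounds the revenue when $\mathrm{val}(\varphi)\le0.9$. □

The proof of Theorem 2.1, applied to the LP with one variable per bid, gives the ratio $\tau+2$ for these auctions.

## 5 A lower bound for the conventional objective

With a conventional objective, any color may pass through any uncolored node at no cost. We therefore need another way to keep a color on its own track. We make many copies of each color and connect the tracks to the weighted nodes through planar grids, in all possible orders.

**Theorem 5.1** *There is an absolute constant $c_1>0$ such that, for every sufficiently large fixed $\tau$, both statements of Theorem 4.2 hold for conventional objectives with $\rho=c_1\log^{1/7}\tau$. In the second statement the initial coloring is fixed together with $G$, and only the weights vary.*

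*Proof* Put $R=(13K^2)^2$ and $M=KR$. We construct a $(10/b)$-realization of treewidth less than $3M$ in which every $c_\varphi$ is conventional. Since $\log M=O(rN^2)=O(b^7)$, we can take $b=\Omega(\log^{1/7}\tau)$ and apply Lemma 3.4.

*The graph.* The $K$ labels form a forest under the prefix relation. List them in preorder twice, reversing the order of the roots and of all children in the second list. Two labels have the same relative order in both lists exactly when one is a prefix of the other.

Each history $h$ of time $n\ge1$ has a track node $(h,a,j)$ for every label $a$ of time at most $n$ and every $j\in\{1,\dots,R\}$. This node is adjacent to $(h_{n-1},a,j)$ whenever the latter exists.

Let $\Pi$ be the set of families $\pi=(\pi_a)$ of permutations of $\{1,\dots,R\}$, with one permutation for each label. For each full history $g$ and each $\pi\in\Pi$, add an $M\times M$ grid.

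- The nodes of its top row are *entries*. They are indexed by the pairs $(a,j)$, sorted by the first list and then by $\pi_a(j)$. Entry $(a,j)$ is adjacent to $(g,a,j)$.
- The nodes of its bottom row are *terminals*. They are indexed by the same pairs, sorted by the second list and then by $\pi_a(j)$.

For each history, take a bag containing its track nodes and those of its parent. For each grid, take a path of bags, each containing two consecutive rows and the track nodes of $g$. This is a tree decomposition of width less than $3M$.

*The objective.* The colors are the pairs (key, $j$). In a grid of $g$, the terminal $(a,j)$ with $a\in\mathcal A_n$ has initial color $(\mathrm{key}(g_n,a),j)$ and weight $\Pr(g)/(NR|\Pi|)$. All other nodes are uncolored. The terminals of one grid have distinct colors. Put

$$\Lambda_g(x)=\frac1{NR|\Pi|}\sum_v x_{v,C(v)},$$

where $v$ ranges over the terminals in the grids of $g$. Then $c_\varphi$ is the conventional objective for these weights.

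*Condition (C).* For each $\alpha$-bid $(h,a)$ and each $j$, give the color $(\mathrm{key}(h,a),j)$ to all nodes $(h',a,j)$ where $h'$ equals or extends $h$. The labels used above any grid form a chain. So the corresponding entries and terminals appear in the same order.

Suppose that there are $k$ of each. Any set of fewer than $k$ grid nodes misses a row, the column of one of these entries, and the column of one of these terminals. By Menger's theorem there are $k$ disjoint paths from the entries to the terminals. By planarity they join each entry to its own terminal. Coloring these paths proves (C).

*Condition (S).* Let $\mathrm{val}(\varphi)\le0.9$ and fix a good coloring. We bound the weight of the terminals that keep their color in four parts.

(i) The *region* of a history consists of the track nodes and grids belonging to it and its extensions. A color of time $n$ is *confined* if its class lies in the region of one history of time $n$.

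If a color of time $n$ is not confined and meets the region of a history $h$ of time $n$, it contains a track node of the parent $h'$ of $h$. At most $M$ colors do this for a given $h'$. A color fixes the copy index $s_n$, so its terminals below $h'$ weigh at most $\Pr(h')/(SNR)$. Summing over $h'$ and $n$, the colors that are not confined keep weight at most $M/(SR)=1/b$.

(ii) A color whose class lies inside one grid keeps at most one terminal. The weight of that terminal is at most the probability of the color's key divided by $NR|\Pi|$. These colors keep weight at most $1/|\Pi|\le1/b$ in total.

Each remaining kept terminal has a confined color. It is joined inside its grid, by a path of that color, to an entry whose track node also has that color. Fix one such entry and call the entry–terminal pair *used*. The paths in one grid are disjoint, so the used pairs have the same order at the top and at the bottom. A pair is *straight* if its entry and terminal have the same index $(a,j)$, and *skew* otherwise.

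(iii) We bound the straight pairs. A confined color (key, $j$) that keeps a terminal determines one bid with that key, namely the bid at the history whose region contains the class. For each $j$, these bids form a set $\mathcal B_j$ with distinct keys.

In one grid, the labels of the used straight pairs with a given $j$ have the same order in both lists. They therefore form a chain, and all but at most $d$ of their bids are supported in $\mathcal B_j$. By Lemma 3.3, the straight pairs contribute at most

$$\frac1{NR}\sum_{j=1}^R\Bigl(d+\frac{6N}b\Bigr)=\frac7b.$$

(iv) We bound the skew pairs. Fix $g$ and let $\pi$ be uniform. Call a skew pair of indices a *candidate* if the track node of the entry has the initial color of the terminal. The candidates do not depend on $\pi$, and each entry lies in at most one. Fix an entry label and a terminal label, which leaves at most $R$ candidates. Put $k=4\sqrt R$.

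Each used pair shares an index with at most two other used pairs. So if $3k$ of these candidates are used, then some $k$ of them involve $2k$ distinct indices. For $k$ fixed candidates with distinct indices, the top and bottom orders agree with probability $1/k!$. Hence at least $3k$ are used with probability at most

$$\binom Rk\frac1{k!}\le\Bigl(\frac{8R}{k^2}\Bigr)^k=2^{-k}\le\frac1R .$$

The expected number used is thus at most $3k+1\le13\sqrt R$. Over all $K^2$ choices of the two labels, it is at most $R$. So the skew pairs contribute at most $1/N\le1/b$.

The four parts add up to at most $10/b$. □

## 6 Concluding remarks

The formulation of Chopra et al. describes each color exactly and links the colors only through the packing inequalities. At treewidth $\tau$, this approach has gap at most $\tau+2$. We showed that, in the worst case over all linear objectives, no compact formulation improves on this by more than a factor $O(\log^3\tau)$. The same holds for polynomial-time algorithms unless P = NP.

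Two questions remain open. The first is the exact power of the logarithm in Theorem 4.2. The second is the best ratio for conventional objectives, which we have placed only between $\Omega(\log^{1/7}\tau)$ and $\tau+2$. For these objectives a color can be rerouted freely through uncolored nodes, and an algorithm that exploits this might achieve a sublinear ratio.
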